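# The Approximation Threshold of Service Time in the Planar Min-Max Cycle Cover Problem With Neighborhoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the min-max cycle cover problem with neighborhoods, $K$ identical vehicles serve $n$ Points of Interest (POIs) in the plane, each from within a disk of a common radius, and the longest tour time is minimized. A tour time is the sum of a traveling time and a service time, and the known guarantees multiply both parts by the same ratio. In applications such as sensor charging, however, service dominates. We therefore ask how small the ratio on the service time can be, when any constant factor is allowed on the traveling time and on the radius. For the rootless and multi-rooted variants we show that the answer is exactly $6/5$, unless P = NP. For every fixed $\epsilon>0$, if some solution has service time at most $H$ and traveling time at most $L$ in each tour, where $H,L>0$, we find in polynomial time a solution with service time at most $(6/5+\epsilon)H$ and traveling time at most $c(\epsilon)(L+r)$ in each tour. Here $r$ is the time needed to travel one radius, and no extra vehicle is used. Any ratio below $6/5$ is NP-hard to achieve, even with $n^{1-\gamma}$ in place of $c(\epsilon)$ for a fixed $\gamma>0$. For the single-rooted variant the ratio $1+\epsilon$ is achievable.**

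***Index Terms*—Min-max cycle cover with neighborhoods, service time, mobile charging, bin packing, approximation algorithms, inapproximability.**

## I. Introduction

This paper concerns the scheduling of $K$ vehicles that serve $n$ POIs in the plane so that the last vehicle finishes as early as possible. Deng *et al.* [1] formulated the problem with two practical features. A POI can be served from anywhere in a disk around it, and serving it takes a given amount of time. They considered tours with no depot, with one common depot, and with one depot per vehicle. Their longest tour times are at most $(27+\epsilon)OPT+108r$, $7.75\,OPT+20.4r$, and $(28+\epsilon)OPT+112r$, respectively.

One of their applications is the recharging of sensors, where a single service takes from 30 minutes to two hours [1]. A charging vehicle may thus spend many hours on service and only minutes on the road. The ratios 27 and 28 come from the geometry of routing, yet they also multiply the hours of service. Ignoring the geometry is not an option either, since a schedule that only balances service may send a vehicle across the whole network.

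This raises a question that, to our knowledge, has not been asked: *what is the smallest ratio on the service time that is compatible with a constant ratio on the traveling time?* One might expect $1+\epsilon$, because scheduling on identical machines has an approximation scheme [6]. One might also expect 2, which is the loss in the standard rounding when a job can use only some of the machines [3]. We show that the answer is $6/5$.

The technical difficulty is that every region of the network can cause a rounding error, while we may not use even one extra vehicle. We handle it with three ideas. First, at capacity $6/5$ the large service times fall into a few classes whose members can be exchanged (Lemmas 4 and 7). Second, the remaining divisibility constraints form a matching problem. We add its convex hull to a bin packing relaxation and round with an error of at most two in every coordinate (Lemma 5). Third, errors of this kind can be cancelled by moving each POI to a nearby vehicle (Lemma 6).

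Our contributions are the following. For a feasible solution $S$, let $h(S)$, $l(S)$, and $w(S)$ be the largest service time, traveling time, and total time of a tour in $S$. The number $K$ is part of the input and $\epsilon>0$ is fixed.

- For the rootless and multi-rooted variants, we find in polynomial time a solution whose longest tour time is at most $(6/5+\epsilon)h(S)+c(\epsilon)(l(S)+r)$ for every feasible $S$ (Theorems 1 and 3).
- For the single-rooted variant, the same holds with $1+\epsilon$ in place of $6/5+\epsilon$ (Theorem 2).
- For the rootless and multi-rooted variants, no polynomial-time algorithm guarantees $\beta\,w(S)+n^{1-\gamma}(l(S)+r)$ for every feasible $S$, for any fixed $\beta<6/5$ and $\gamma>0$, unless P = NP (Theorem 4).

In particular, when $r$ and the traveling times of an optimal solution are negligible compared with $OPT$, the ratios 27 and 28 drop to $6/5+\epsilon$. The constant $c(\epsilon)$ is large and we do not optimize it, so we claim no improvement when travel dominates.

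Section II gives the model and the tools that we use. Sections III, IV, and V treat the three variants. Section VI proves the lower bound, Section VII discusses earlier work, and Section VIII concludes.

## II. Preliminaries

### A. System Model

We use the model of [1]. Each of the $n$ POIs $v$ has a location in the plane, a service time $h(v)\ge0$, and a disk of radius $R\ge 0$ centered at it. All vehicles have speed $\eta$. We measure distances in traveling time, so the disks have radius $r=R/\eta$. Locations may coincide.

A *tour* $C$ is a closed curve together with a set of POIs whose disks it meets. Its traveling time $l(C)$ is the length of the curve, and its service time $h(C)$ is the total service time of these POIs. Let $w(C)=h(C)+l(C)$.

### B. Problem Definitions

A solution consists of at most $K$ tours that serve every POI once. In the *rootless* variant there is no further constraint. In the *single-rooted* variant all tours contain a given depot. In the *multi-rooted* variant there are $K$ depots, and each tour contains a depot of its own. The objective is to minimize $w(S)$.

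A *$(\beta,c)$-algorithm* runs in polynomial time and returns a solution whose longest tour time is at most $\beta\,w(S)+c\,(l(S)+r)$ for every feasible $S$. We seek the infimum of the values $\beta$ for which a $(\beta,c)$-algorithm exists with a constant $c$.

Tours are *within budgets $(H,L)$* if each has service time at most $H$ and traveling time at most $L$. It suffices to work with known budgets.

**Lemma 1:** Let $\beta\le2$, $c\ge1$, and $0<\epsilon\le1$. Suppose that, given $H,L>0$ for which a solution within budgets $(H,L)$ exists, we can find one within budgets $(\beta H,\,c(L+r))$ in polynomial time. Then we can find in polynomial time a solution whose longest tour time is at most $(\beta+3\epsilon)h(S)+O(c)(l(S)+r)$ for every feasible $S$.

*Proof:* If all service times are zero, use the algorithms of [1]. Otherwise let $h_0$ be the largest service time, so that $h_0\le h(S)\le nh_0$. Fix any feasible $S_0$. It already satisfies the bound if $l(S)\ge w(S_0)$.

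Try all $H=(1+\epsilon)^ih_0$ and $L=2^j\epsilon h_0/c$ with $i,j\ge0$, up to the first values above $nh_0$ and $w(S_0)$. If $l(S)<w(S_0)$, some pair satisfies $h(S)\le H\le(1+\epsilon)h(S)$ and $l(S)\le L\le 2l(S)+\epsilon h_0/c$. Return the best of $S_0$ and the feasible solutions found. □

### C. Known Results

**Fact 1** ([2]): For disks of radius $r$ in the plane, a closed curve of length $O(\ell+r)$ that meets all of them can be found in polynomial time, where $\ell$ is the optimal length.

**Fact 2** ([3]): A fractional assignment of jobs of size at most $p$ to bins can be made integral in polynomial time, so that each job goes to a bin that held a part of it and no load grows by more than $p$.

**Fact 3** ([4]): Let $A$ be an integer matrix in which the absolute values in each column sum to at most 2. A linear function can be minimized in polynomial time over the integer solutions of $Au=d$ that satisfy given lower and upper bounds.

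By the equivalence of optimization and separation [5], a linear program remains solvable in polynomial time when some of its variables are required to lie in the convex hull of such a set of solutions.

## III. Approximation Algorithm for the Rootless Variant

### A. Algorithm Framework

We first turn routing into packing. Let $\delta=1/(10N)$ for a fixed integer $N\ge2$. A *job* has a position in the plane and a size in $[\delta,1]$. It is *large* if its size exceeds $1/5$, and *fine* otherwise. The *load* of a bin is the total size in it.

A *reference packing* assigns the jobs to bins, where fine jobs may be split among several bins, so that in each bin:

- the large jobs have total size at most 1;
- the load is at most $1+4\delta$; and
- any two jobs are within distance 1.

**Lemma 2:** Given $H,L>0$ with $h(v)\le H$ for all $v$, we can partition the POIs into jobs in polynomial time so that the following hold.

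(i) If $k$ tours within budgets $(H,L)$ serve the POIs, there is a reference packing with $k$ bins in which only jobs of size at most $2\delta$ are split.

(ii) A set of jobs with load $\lambda\le2$ and diameter $\Delta$ yields a tour with service time at most $\lambda H$ and traveling time $O((\Delta+1)(L+r)/\delta)$.

*Proof:* Let $D=L+2r$, and call $v$ *tiny* if $h(v)<\delta H$. Every other POI becomes a job of size $h(v)/H$ at its own location.

Take a grid of squares of side $D$. In each square, apply Fact 1 to the disks of the tiny POIs, and cut the curve into the fewest paths of length at most $c_0D$. Suppose that $k'$ of the $k$ tours serve tiny POIs of this square. Linking them gives a closed curve of length $O(k'D)$. Hence we obtain at most $k'$ paths, for a suitable absolute constant $c_0$.

Assign each tiny POI to a path of its square that meets its disk. Divide the POIs of each path greedily into groups with service time in $[\delta H,2\delta H)$, and at most one smaller group. A group with service time $\sigma H$ becomes a job of size $\max\{\sigma,\delta\}$ at the center of the square. This inflates the total size in the square by at most $k'\delta$.

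Give each tour its non-tiny POIs. In each square where it serves tiny POIs, give it a part of the group jobs of size at most $\delta$ plus its own tiny service time there divided by $H$. This suffices to cover the group jobs. The POIs of a tour are less than $D$ apart, so they lie in at most four squares, and its jobs are at most $3D$ apart. Dividing all distances by $3D$ proves (i).

For (ii), the set has at most $2/\delta$ jobs. Each is served by a point or by a path of length $O(D)$ near its position, and we concatenate these. □

It remains to pack the jobs, without splitting, into no more bins than any reference packing uses. The loads must be at most $6/5+10\delta$, and the diameters must be bounded in terms of $\delta$.

The algorithm uses integer constants $M$ and $t$. We choose $M$ sufficiently large in terms of $\delta$, and then $t/M\ge200$ sufficiently large in terms of $\delta$. *In Sections III-B and III-C, the constants in $O(\cdot)$ depend on $\delta$ but not on $M$ or $t$.*

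### B. Algorithm

#### 1) Step One: Classify the Jobs

Join two jobs if they are within distance 1, and treat each connected component separately. A component with at most $t$ jobs is packed by enumeration into the fewest bins of load at most $6/5+4\delta$. By Fact 2, this uses no more bins than a reference packing. From now on we consider one component with more than $t$ jobs.

Replace the size of each large job by the smallest job size in the same interval $(i\delta,(i+1)\delta]$. This preserves reference packings and leaves $O(1)$ distinct large sizes. We use the following classes.

| Class | Size |
|---|---|
| quarter | $(1/5,\,3/10]$ |
| third | $(3/10,\,2/5]$ |
| half | $(2/5,\,3/5]$ |
| anchor | $(3/5,\,4/5]$ |

Quarters and thirds are called *light*. A bin of capacity $6/5$ holds any four quarters, any three light jobs, any two halves, any half with two quarters, or any anchor with one light job.

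Divide the plane into square *cells* of side $t$. Two cells are *within $j$ cells* of each other if both of their indices differ by at most $j$. They are *neighbors* if this holds with $j=1$.

#### 2) Step Two: Replace Isolated Groups of Large Jobs

**(a)** Give each job larger than $4/5$ its own bin. Join two jobs with sizes in $(1/5,3/5]$ if they are within distance 2. Take each component with at most $t/4$ jobs, together with all anchors within distance 1 of it, and pack these jobs by enumeration into the fewest bins of load at most 1. All these bins are called *settled*, and their jobs are removed.

After (a), call a cell *rich* in a class if it has at least $M$ jobs of that class, and *full* in the class if it has at least $t/108$. These labels are not updated later. Both (b) and (c) refer to the jobs left by (a).

**(b)** Join two light jobs if they are within distance 2. A component $Z$ is *stranded* if it has a job, its *witness*, with no quarter-rich or third-rich cell within two cells.

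For each stranded $Z$, pair some of its jobs with distinct anchors, each pair having distance at most 1 and load at most 1. Partition the other jobs of $Z$ into *bundles* of size at most $7/10$. Make these choices, by enumeration, so as to minimize the number of bundles. Each pair becomes a *closed* bin and is removed. Each bundle becomes an *artificial half*.

**(c)** Join two jobs that are quarters or halves if they are within distance 2. A component $Z$ is *stranded* if it has a witness with no quarter-rich or half-rich cell within two cells.

In each stranded $Z$, every job larger than $1/2$ becomes an *artificial anchor*. Partition the other jobs into the fewest bundles of size at most $1/2$. Each bundle becomes an *artificial light job*.

Artificial jobs are placed at the witness of their component. The remaining large jobs are called *real*.

#### 3) Step Three: Solve a Linear Program

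The *type* of a real job is its cell and size. The type of an artificial job is its cell and whether it is light, a half, or an anchor. A *pattern* is a multiset of types from pairwise neighboring cells, of one of two sorts.

- A *clean* pattern has only real jobs, of total size at most 1. We include an empty clean pattern in each cell that originally held a job.
- A *marked* pattern contains an artificial job. It consists of at most two halves, or at most three light jobs, or an anchor with at most one light job.

Each cell occurs in $O(1)$ patterns. Every nonempty pattern is an *anchor pattern* (an anchor with at most one light job), or *pure* (at most four light jobs, or at most two halves), or *mixed* (one half with one or two light jobs).

Call a cell *flexible* if there is a quarter-rich cell within three cells of it, or if there are both a third-rich and a half-rich cell within three cells of it.

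*Link* two cells that contain light jobs if they are within two cells of each other. The connected components are the *light pools*. Define *half pools* in the same way. Patterns are *based* at cells of pools as follows.

- A pure or mixed pattern is based, in each pool from which it has a job, at the cell of one such job.
- Suppose that a cell with anchors has a neighbor in a light pool. This pool is unique. We fix one such neighbor and base all patterns of these anchors there.

The *capacity* $\mathrm{cap}(P)$ of a pattern $P$ in its pool is as follows. An anchor pattern has capacity 1. A mixed pattern has capacity 2 in its light pool and 1 in its half pool. A pure pattern of halves has capacity 2. A pure light pattern has capacity 4 if its base is flexible, and 3 otherwise.

Let $m_\Pi$ be the number of jobs of a pool $\Pi$, that is, of its light jobs or of its halves. Let $a_\Pi$ be the number of anchors based in it. Define
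$$
d_\Pi=\begin{cases}
m_\Pi&\text{for a half pool},\\
\lceil (m_\Pi-a_\Pi)/2\rceil&\text{for a light pool with a flexible cell},\\
2\lceil (m_\Pi-a_\Pi)/3\rceil&\text{for any other light pool}.
\end{cases}
$$

Fix a rooted spanning tree of links in each pool. A *subtree* means a cell with all its descendants. We introduce the following unknowns.

- For a flexible cell $x$ of a light pool and a neighbor $x'$ in a half pool, $e_{xx'}$ counts the mixed bins based at $x$ and $x'$.
- $b_\Pi$ counts the pure bins of $\Pi$, and $s_\Pi$ is a slack.
- $y_{\Pi,x}$ counts the mixed bins based in the subtree of $x$.

Write $e(\Pi,x)$ for the sum of the $e$-unknowns whose base in $\Pi$ is $x$. Consider the system
$$
y_{\Pi,x}=e(\Pi,x)+\sum_{x''\text{ child of }x}y_{\Pi,x''},\qquad
2b_\Pi+y_{\Pi,\mathrm{root}}-s_\Pi=d_\Pi. \tag{1}
$$
In each column of (1), the absolute values sum to at most 2. Let $\mathcal Q$ be the convex hull of its integer solutions $u=(e,y,b,s)$ with entries in $[0,5n]$.

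The linear program has a variable $z_P\ge0$ for each pattern. It minimizes $\sum_Pz_P$ subject to three conditions.

**(L1)** The patterns use exactly the available number of jobs of each type.

**(L2)** There is $u\in\mathcal Q$ in which each $e_{xx'}$ and each $b_\Pi$ equals the sum of $z_P$ over the patterns that it counts.

**(L3)** The fine jobs, except for a total size of at most $200M$ per cell, are fractionally assigned to clean patterns and settled bins. A job may use only those whose cells are all neighbors of its own. A pattern $P$ receives at most $(1+4\delta-\mathrm{size}(P))z_P$, and a settled bin is filled to at most $1+4\delta$.

By Fact 3 and [5], we obtain an optimal solution $(z,u^*)$ in polynomial time.

#### 4) Step Four: Round the Solution

Use Fact 3 to find a nonnegative integer solution $u=(e,y,b,s)$ of (1) that differs from $u^*$ by at most 2 in every coordinate and minimizes $\sum e+\sum b$.

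We next distribute the $b_\Pi$ pure bins over the cells of $\Pi$. Let $p^*_x$ be the sum of $z_P$ over the pure patterns of $\Pi$ based at $x$. List the flexible cells of $\Pi$ in preorder, and let $p_x$ be the differences of the floors of consecutive prefix sums of $p^*$. Do the same for the other cells. Then add at most three units, or remove at most two, to make $\sum_xp_x=b_\Pi$. We obtain $p_x\ge\max\{0,p^*_x-3\}$. Moreover, the sum of $p_x-p^*_x$ over the flexible cells of any subtree is at most 4 in absolute value, and so is the sum over its other cells.

Fill $k_P=\max\{0,\lfloor z_P\rfloor-3\}$ bins with jobs according to each pattern $P$. These bins are *kept*. The remaining light jobs and halves are *loose*.

Each remaining anchor forms an *open* bin. We also create empty open bins so that there are $p_x$ pure bins at each $x$, and $e_{xx'}$ mixed bins at each pair $x,x'$, counting the kept ones. The choice of $k_P$ ensures that the kept bins do not exceed these numbers. An open bin offers, at its base in a pool, as many *places* as its capacity there.

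While a pool $\Pi$ has fewer places than loose jobs, perform one of two *balancing operations*.

- Open a kept bin based in $\Pi$ that holds fewer jobs of $\Pi$ than its capacity. Its light jobs and halves become loose.
- If $\Pi$ is a light pool with a flexible cell, take a pure bin of $\Pi$ based at a cell that is not flexible. Open it if it is kept, and move it to a flexible cell of $\Pi$, where its capacity is 4.

Finally, match the loose jobs of each pool to places of that pool within $O(1)$ cells.

#### 5) Step Five: Exchange Large Jobs and Insert Fine Jobs

A kept bin with a clean pattern is *fresh* until it is opened or takes part in an exchange. A fresh bin has load at most 1, so its load is at most $6/5$ after any one of the following exchanges.

**(E1)** A quarter is replaced by an item of size at most $2/5$.

**(E2)** A third is replaced by an item of size at most $1/2$.

**(E3)** In a bin with no light job, the largest half is replaced by an item of size at most $7/10$.

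For the moment, count each artificial light job as $2/5$ and each artificial half as $3/5$. A bin can then exceed $6/5$ only if it is an open bin with four light jobs, or with a half and two light jobs. Call such a bin *risky*. Its base in the light pool is flexible. We repair it with fresh bins within $O(1)$ cells, in one of two ways.

*Repair 1* uses four fresh bins that each contain a quarter. By (E1), we exchange every light job of the risky bin for a quarter. Its load is then at most $6/5$.

*Repair 2* uses six fresh bins that each contain a third, and six others that each contain a half and no quarter. Each of the latter holds one half, a half and a third, or two halves. If it holds two halves, the smaller is at most $1/2$, and we exchange it by (E2) for a third from one of the former bins. The latter six bins now hold six halves and at most six thirds. We repack these into five bins. The freed bin takes one light job from the risky bin, which is then no longer risky.

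Next we restore the true sizes of the bundles. Each artificial light job is exchanged by (E2) for a real third, and each artificial half by (E3) for a real half, again using fresh bins within $O(1)$ cells. The real job is no larger than the amount that we counted for the artificial one. All loads are therefore at most $6/5$.

Finally, the fine jobs are placed in the fresh and settled bins, as described in the proof of Lemma 8.

### C. Algorithm Analysis

We first bound the number of bins. We then show that the matching and the exchanges exist, and last that the fine jobs fit.

**Lemma 3:** Step Two has the following properties.

(i) A stranded component has fewer than $18M$ jobs, all within distance $36M$ of its witness. Each cell holds fewer than $4M$ stranded jobs and $O(M)$ artificial jobs. A cell that is rich in quarters, thirds, or halves loses no job of that class.

(ii) The cell of a witness in (b) has a half-full neighbor. The cell of a witness in (c) has a third-full neighbor. A witness in (b) and a witness in (c) are more than $t$ apart.

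(iii) If a pattern is mixed or has four light jobs, its light jobs lie in flexible cells. Hence no pattern exceeds its capacity.

*Proof:* (i) Each of the nine neighbors of the witness's cell has fewer than $2M$ jobs of the two relevant classes. If the component had $18M$ jobs, a breadth-first search from the witness would find $18M$ of them within distance $36M\le t$. They would all lie in these nine cells, which is impossible. The other statements follow because the component lies in these cells.

(ii) After (a), every job with size in $(1/5,3/5]$ has more than $t/4$ such jobs within distance $t/2$. They lie in nine cells and three classes, so some neighboring cell is full in one of the classes. For a witness, two of the classes are excluded. If witnesses of the two kinds were within distance $t$, there would be a third-full cell within two cells of the witness in (b), a contradiction.

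(iii) Such a pattern is clean, and it contains a quarter or a half. Each of its light jobs is not stranded, so it has a quarter-rich or third-rich cell within two cells. Likewise, the quarter or half has a quarter-rich or half-rich cell within two cells, which is within three cells of each light job. □

**Lemma 4:** Suppose that a reference packing has $k$ bins and that Step Two produces $k_0$ settled and closed bins. Then the linear program has value at most $k-k_0$.

*Proof:* We modify the reference packing without changing its number of bins.

A job larger than $4/5$ shares its bin with no large job. Consider a component in (a) together with its anchors. The reference bins that hold these jobs hold no other large job. Replace them by the settled bins and a suitable number of empty bins. The total room for fine jobs is unchanged. The fine jobs concerned are within distance $t/2+3\le t$ of all these large jobs, so they can be redistributed.

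Consider a stranded component $Z$ in (b). A reference bin that meets $Z$ is of one of three kinds.

- It holds an anchor and one job of $Z$.
- It holds one half and jobs of $Z$, which form one bundle.
- Its large jobs all belong to $Z$. They form at most two bundles: if they do not fit into one, a maximal bundle has size above $3/10$.

So the reference packing yields one of the choices examined in (b), and it has at least as many bundles as ours. Remove $Z$ from its bins, and put our artificial halves in the positions of the reference bundles. The bins of the anchors that we paired become our closed bins.

Consider a stranded component $Z$ in (c), and a reference bin that meets it. If the bin has a job larger than $1/2$, its other large jobs total less than $1/2$. They are either a single third or at most one bundle from $Z$. Otherwise the bin has at most four large jobs, each at most $1/2$. If there are four, the two smallest total at most $1/2$, so they are quarters and form one bundle. Regard every other job of $Z$ in the bin as a bundle by itself. Thus the bin becomes an anchor with at most one light job, or a set of at most three light jobs. Again, put our artificial jobs in the positions of the reference ones.

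By Lemma 3(ii) and the definition of the components, no bin is affected by two stranded components. By Lemma 3(i), the large jobs of an affected bin are within distance $72M+2\le t$ of each other. Hence every bin that is neither settled nor closed is a pattern.

Discard the fine jobs from all bins affected by (b) or (c). Each stranded job affects at most two bins, whose fine jobs are within distance 2 of it. A cell therefore loses fine jobs from at most $2\cdot9\cdot4M$ bins, a total size below $200M$. The pattern counts thus satisfy (L1) and (L3).

For (L2), write $y$ for the number of mixed bins of $\Pi$. A half pool has $m_\Pi\le2b_\Pi+y$. A light pool has $m_\Pi\le a_\Pi+4b_\Pi+2y$. If it has no flexible cell, Lemma 3(iii) gives $y=0$ and $m_\Pi\le a_\Pi+3b_\Pi$. In each case $2b_\Pi+y\ge d_\Pi$ by integrality. □

**Lemma 5:** The vector $u$ of Step Four exists and satisfies $\sum e+\sum b\le\sum e^*+\sum b^*$. Consequently Step Four produces at most $\sum_Pz_P$ bins.

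*Proof:* Write (1) as $Au=d$. We use a standard property of such matrices: every integer vector in the kernel of $A$ is a sum of integer kernel vectors that agree with it in sign and have entries in $[-2,2]$.

To see this, let $g\ne0$ be an integer kernel vector with no proper sign-compatible decomposition. Take $|g_j|$ copies of column $j$, multiplied by the sign of $g_j$. Each copy consists of one or two signed unit entries. In each row, pair the positive units with the negative ones. The copies link into paths and cycles, each of which sums to zero, so there is only one. If it passed through a row three times, two of the passes would have the same direction. The part between them would also sum to zero, a contradiction. So each row has at most two units of each sign, and $|g_j|\le2$.

Now write $u^*=\sum_i\lambda_iu^i$ as a convex combination of integer points of $\mathcal Q$ that minimizes $\sum_i\lambda_i\|u^i\|^2$. Suppose that two points $u^1,u^2$ of positive weight differ by at least 3 in coordinate $j$. Decompose $u^1-u^2$ as above, and take a summand $g$ with $g_j\ne0$. The points $u^1-g$ and $u^2+g$ lie in $\mathcal Q$. They have the same sum as $u^1,u^2$ and a smaller sum of squared norms. Moving weight to them contradicts minimality.

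Hence all points of positive weight are within 2 of each other in every coordinate, and so within 2 of $u^*$. The cheapest one costs no more than $u^*$. Finally, the number of anchor bins equals the total weight of the anchor patterns by (L1), and $k_P\le z_P$ for the empty patterns. □

**Lemma 6:** Each pool needs $O(1)$ balancing operations. Afterwards its loose jobs can be matched to places within $O(1)$ cells.

*Proof:* Fix a pool $\Pi$. For $W\subseteq\Pi$, let $\mathrm{lo}(W)$ and $\mathrm{pl}(W)$ count the loose jobs and the places of $\Pi$ in $W$. Let $W^+$ consist of $W$ and the cells linked to it. A pattern with a job of $\Pi$ in $W$ is based in $W^+$. Before any balancing, (L1) and Lemma 3(iii) therefore give
$$
\mathrm{lo}(W)\le\sum_{P\text{ based in }W^+}(z_P-k_P)\,\mathrm{cap}(P).
$$

The right side equals $\mathrm{pl}(W^+)$ plus the rounding errors $p^*-p$ and $e^*-e$ in $W^+$, weighted by capacities. Over any subtree these errors sum to $O(1)$, by the choice of $p$ and because $|y_{\Pi,x}-y^*_{\Pi,x}|\le2$. The indicator of $W^+$ is a signed sum of indicators of subtrees, one for each tree edge that leaves $W^+$ and possibly one for the root. Each cell has at most 24 links. Hence
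$$
\mathrm{lo}(W)\le\mathrm{pl}(W^+)+O\big(1+|W^{++}\setminus W^+|\big). \tag{2}
$$

Taking $W=\Pi$ shows that the pool lacks only $O(1)$ places. Each balancing operation raises $\mathrm{pl}(\Pi)-\mathrm{lo}(\Pi)$ by at least one. If no operation is available, the places and the jobs of $\Pi$ in kept bins together number
$$
2b_\Pi+y_{\Pi,\mathrm{root}},\qquad a_\Pi+4b_\Pi+2y_{\Pi,\mathrm{root}},\qquad\text{or}\qquad a_\Pi+3b_\Pi
$$
for the three kinds of pools. By (1), this is at least $m_\Pi$. So $O(1)$ operations achieve $\mathrm{pl}(\Pi)\ge\mathrm{lo}(\Pi)$.

An operation affects another pool only when it opens a mixed bin. It then adds one loose half and one place in the same cell. Thus (2) still holds after all operations.

Every cell of $\Pi$ has a loose job, because $k_P<z_P$ whenever $z_P>0$. We now verify Hall's condition. Let $U\subseteq\Pi$ be nonempty, let $U_j$ be the set of cells at most $j$ links from $U$, and let $n_j=|U_j\setminus U|$. Suppose that $\mathrm{lo}(U)>\mathrm{pl}(U_\rho)$ for an odd $\rho$. Then $U_\rho\ne\Pi$, so $n_0<n_1<\dots<n_{\rho+1}$. By (2), there is $F=O(1)$ such that, for $j<\rho$,
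$$
\mathrm{lo}(U)+n_j\le\mathrm{lo}(U_j)\le\mathrm{pl}(U_\rho)+F(n_{j+2}-n_j).
$$
Therefore $n_{j+2}\ge(1+1/F)n_j$, and $n_\rho\ge(1+1/F)^{(\rho-1)/2}n_1$.

On the other hand, every cell of $U_\rho\setminus U$ is within $2\rho$ cells of $U_1\setminus U$. So $n_\rho\le(4\rho+1)^2n_1$. The two bounds conflict for a suitable $\rho=O(1)$. Hall's condition thus holds for places at most $\rho$ links away. □

**Lemma 7:** All fresh bins required in Step Five are available. At most $O(M)$ of those used contain a job from any given cell.

*Proof:* Since $z_P-k_P<4$, Lemma 6 shows that each cell has $O(1)$ loose jobs and is the base of $O(1)$ open bins. By Lemma 3(i), it has $O(M)$ jobs in marked bins. At the start of Step Five, a full cell therefore has at least $t/108-O(M)$ jobs of its class in fresh bins.

Let $x$ be rich in quarters, thirds, or halves. We claim that some cell within two cells of $x$ has at least $M-O(1)$ jobs of that class in fresh bins. If no such job of $x$ lies in a marked bin, $x$ itself does. Otherwise a neighbor of $x$ holds an artificial job that shares a marked bin with a job of this class. For halves, it is an artificial half. For thirds, it comes from (c). In both cases Lemma 3(ii) supplies a full cell. For quarters, the artificial job would also come from (c), which is impossible so close to a quarter-rich cell.

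Only $O(1)$ repairs draw bins from any given cell, and each uses at most twelve. So for large $M$, every risky bin has as many nearby fresh bins as we need below. If there is a quarter-rich cell within three cells of its base, Repair 1 applies. Otherwise there are a third-rich and a half-rich cell. Choose six fresh bins with a third and nine others with a half. If four of the nine contain a quarter, Repair 1 applies. If not, Repair 2 does.

The remaining exchanges number $O(M)$ per cell. An artificial light job has a third-full neighbor, which provides a fresh bin for (E2). An artificial half has a half-full neighbor. The fresh bins with a half from that neighbor lie within two cells of the witness, where there are fewer than $50M$ real light jobs. So all but $50M$ of these bins qualify for (E3). For large $t/M$, neither supply runs out. □

**Lemma 8:** The algorithm packs all jobs into no more bins than any reference packing. Each bin has load at most $6/5+10\delta$ and diameter $O(t)$.

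*Proof:* The number of bins is bounded by Lemmas 4 and 5, since Step Five does not change it.

Call the settled bins and the bins that are still fresh *hosts*. Each settled bin keeps the fine jobs assigned to it in (L3). Each fresh bin with pattern $P$ takes a $1/z_P$ share of those assigned to $P$. Every host then has load at most $1+4\delta$. A clean pattern has at least $z_P-O(M)$ fresh bins, so the unassigned fine jobs have total size $O(M)$ per cell.

Consider a cell with a fine job. Its component has more than $t$ jobs, so its nine neighbors hold jobs of total size at least $\delta t$. All but $O(M)$ of this size is now in hosts. Hence there are at least $\delta t/2-O(M)$ hosts within $O(1)$ cells. Spread the unassigned size of the cell evenly over them. A host receives such shares from $O(1)$ cells, so for large $t/M$ its load grows by at most $\delta$.

Fact 2 makes the assignment integral, with loads at most $1+5\delta+1/5$. Each bin has at most five large jobs, so undoing the rounding of Step One adds at most $5\delta$.

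Each bin started with jobs within $O(1)$ cells and underwent $O(1)$ changes, each within $O(1)$ cells. The members of a bundle are within distance $36M$ of its position. The diameters are therefore $O(t)$. □

**Theorem 1:** For every fixed $\epsilon>0$ there are a constant $c$ and a polynomial-time algorithm with the following property. Given $H,L>0$, if the POIs can be served by $k$ rootless tours within budgets $(H,L)$, it finds at most $k$ tours within budgets $((6/5+\epsilon)H,\ c(L+r))$. It does not need to know $k$.

*Proof:* Choose $\delta\le\epsilon/10$ and combine Lemmas 2 and 8. Every enumeration makes choices for at most $t$ jobs, and $t$ depends only on $\delta$. The remaining steps are linear programming, matching, and Facts 1–3. □

By Lemma 1, the rootless variant has a $(6/5+\epsilon,\,c(\epsilon))$-algorithm, even with $h(S)$ in place of $w(S)$ in the guarantee. Lemma 1 applies in the same way to the next two theorems.

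## IV. Approximation Algorithm for the Single-Rooted Variant

### A. Algorithm

With a single depot all POIs are close to each other, so positions can be ignored once the jobs are formed. We construct the jobs of Lemma 2 and schedule them on $K$ identical machines with the $(1+\delta)$-approximation algorithm of [6]. The jobs of each machine are turned into a tour, which is connected to the depot.

### B. Algorithm Analysis

**Theorem 2:** For every fixed $\epsilon>0$ there is a constant $c$ such that, given $H,L>0$ for which a single-rooted solution within budgets $(H,L)$ exists, one within budgets $((1+\epsilon)H,\ c(L+r))$ can be found in polynomial time.

*Proof:* By Lemma 2(i) and Fact 2, the jobs have an integral schedule with loads at most $1+6\delta$. Our loads are thus at most $(1+\delta)(1+6\delta)$, which is at most $1+\epsilon$ for small $\delta$. Every POI is within distance $L/2+r$ of the depot, so Lemma 2(ii) bounds the traveling times. □

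## V. Approximation Algorithm for the Multi-Rooted Variant

### A. Algorithm

We use the tour merging method of [1, Section V]. Its useful feature here is that it adds no service time.

Compute rootless tours by Theorem 1, and discard those that serve no POI. Join a tour to a depot if it serves a POI within distance $L/2+r$ of that depot. If some matching covers all tours, connect each tour to its matched depot and stop. Otherwise find a set $Y$ of tours whose set $N(Y)$ of adjacent depots is smaller than $Y$. Apply Theorem 1 to the POIs served by $Y$, replace $Y$ by the result, and repeat.

### B. Algorithm Analysis

**Theorem 3:** For every fixed $\epsilon>0$ there is a constant $c$ such that, given $H,L>0$ for which a multi-rooted solution within budgets $(H,L)$ exists, one within budgets $((6/5+\epsilon)H,\ c(L+r))$ can be found in polynomial time.

*Proof:* In a solution within budgets $(H,L)$, every POI is within distance $L/2+r$ of the depot of its vehicle. The POIs of $Y$ are therefore served there by at most $|N(Y)|$ vehicles. So Theorem 1 returns at most $|N(Y)|<|Y|$ tours, and the algorithm stops after at most $n$ rounds. Every tour that it holds satisfies the bounds of Theorem 1. Connecting a tour to its depot adds at most $L+4r$ to the traveling time. □

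## VI. Inapproximability

### A. Construction

In *exact cover by 3-sets*, we are given $3q$ elements and $m$ triples, and we ask for $q$ triples that cover all elements. The problem is NP-complete when the incidence graph is planar with maximum degree 3 [7]. Components can be treated separately, so we assume that the graph is connected.

Draw the graph on a grid of polynomial size, with edges as grid paths that meet only at common ends [8]. Scale the grid spacing to $4T$ for an integer $T$. A *point* is an integer point of this drawing.

The *territory* of an element consists of the points at distance at most $T$ from it along its edges. The territory of a triple consists of the points of its three edges at distance at least $T$ from their element ends. On each edge the two territories share one point, the *junction*. Two territories are at least $T$ apart unless they belong to a triple and one of its elements.

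For a point $p$ in the territory of a triple $\tau$, let
$$
\sigma(p)=\frac15+\frac{\min\{\|p-\tau\|,\,T\}}{20T}.
$$
Along each edge, $\sigma$ rises from $1/5$ to $1/4$. It equals $1/4$ at every point within distance $T$ of an element territory.

We place POIs and depots as follows. A POI of size $\lambda$ has service time $\lambda H$.

1. Each point $p$ of a triple territory has two *anchors* of size $1-\sigma(p)$, two *light* POIs of size $\sigma(p)$, and two depots.
2. Each triple vertex has five extra light POIs of size $1/5$ and one extra depot.
3. Each point of an element territory has one depot and two *halves* of size $1/2$, except that the element vertex has only one half.
4. Every point has $q$ *unit* POIs of size 1 and $q$ further depots. One fixed point $o$ has $q$ extra unit POIs.

Let $K$ be the number of depots. For the rootless variant we keep $K$ and omit the depots.

### B. Analysis

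**Lemma 9:** If an exact cover exists, there is a multi-rooted solution within budgets $(H,2)$.

*Proof:* By default, the vehicles at a point serve its own POIs: an anchor with a light POI, or the halves, or one unit POI. At a triple outside the cover, the extra vehicle serves the five extra light POIs.

A triple in the cover sends $j=2$, $2$, and $1$ of its extra light POIs along its three edges. At each successive point of an edge, $j$ anchors take light POIs from the previous point, and $j$ of the point's own light POIs are passed on. The loads stay at most 1 because $\sigma$ does not decrease. At the junction, $j\le2$ POIs of size $1/4$ remain.

On the path from the element to this junction, each vehicle before the junction serves one half at its own point and one at the next. The vehicle at the junction is left with one half, and it also takes the $j$ light POIs.

The extra vehicles of the $q$ chosen triples are still idle. Send one unit of flow from $o$ to each of these triples along a spanning tree of the points. A tree edge carries $f\le q$ units, and we let $f$ vehicles at its head serve unit POIs at its tail. By flow conservation, all unit POIs are now served. Every vehicle visits at most one point besides its depot, at distance 1. □

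**Lemma 10:** Let $0<\theta<1$. Suppose that the POIs are partitioned among $K$ vehicles so that each has load below $6/5-\theta$ and diameter at most $\theta T$. Then an exact cover exists.

*Proof:* A unit POI shares its vehicle with nothing. An anchor cannot share with a half or another anchor. An anchor at $p$ with two light POIs would have load at least
$$
1-\sigma(p)+2(\sigma(p)-\theta/20)\ge6/5-\theta/10.
$$
So an anchor takes at most one light POI, which is from its own territory. At least five light POIs of each triple are therefore served by vehicles without an anchor.

Call a vehicle *mixed* if it serves both a half and a light POI. Its light POIs have size $1/4$, so it serves exactly one half and at most two light POIs. These belong to an element and to a triple containing that element.

Let $\mathcal T$ be the set of triples for which no vehicle serves only light POIs of that triple. Each of them has at least three mixed vehicles.

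Suppose that element $i$ has $N_i$ points in its territory and $\mu_i$ mixed vehicles. Its $2N_i-1$ halves occupy at least
$$
\mu_i+\lceil(2N_i-1-\mu_i)/2\rceil=N_i+\lfloor\mu_i/2\rfloor
$$
vehicles. After removing the vehicles of the unit POIs and the anchors, $\sum_iN_i+m-q$ vehicles remain. At least $m-|\mathcal T|$ of them serve only light POIs. Hence
$$
\sum_i\lfloor\mu_i/2\rfloor\le|\mathcal T|-q. \tag{3}
$$
It follows that
$$
3|\mathcal T|\le\sum_i\mu_i\le3q+2\sum_i\lfloor\mu_i/2\rfloor\le q+2|\mathcal T|.
$$
So $|\mathcal T|\le q$, and (3) gives $|\mathcal T|=q$ and $\mu_i\le1$ for all $i$. Each triple of $\mathcal T$ thus uses all three of its elements, and no element is used twice. □

**Theorem 4:** Fix $\beta<6/5$, $\gamma>0$, and $r\ge0$. Unless P = NP, neither the rootless nor the multi-rooted variant has a $(\beta,\,n^{1-\gamma})$-algorithm.

*Proof:* We may assume $\beta\ge1$ and $\gamma<1$. Let $\theta=(6/5-\beta)/2$ and $H=\theta T$. The number of POIs is $n\le T\,m^{O(1)}$. So we can choose $T$ polynomial in $m$ with
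$$
2\beta+(2+r)n^{1-\gamma}<\theta H\qquad\text{and}\qquad H\ge5r.
$$

If an exact cover exists, Lemma 9 shows that the algorithm returns tours of total time at most
$$
\beta(H+2)+(2+r)n^{1-\gamma}<(6/5-\theta)H.
$$
Conversely, a tour of total time below $(6/5-\theta)H$ has load below $6/5-\theta$. Its POIs are at most $3H/5+2r\le\theta T$ apart. By Lemma 10, $K$ such tours imply an exact cover. The algorithm would therefore decide an NP-complete problem. □

## VII. Related Work

Min-max cycle cover without neighborhoods has been studied extensively. Xu *et al.* [9] gave constant ratios for rootless and rooted versions in metric spaces. Yu and Liu [10] obtained the ratios $4+\epsilon$ and $5+\epsilon$ for the Euclidean rootless and multi-rooted versions. With disk neighborhoods, Kim *et al.* [11] treated the multi-rooted version without service times. Deng *et al.* [1] added service times and gave the bounds quoted in Section I. These guarantees concern the tour time as a whole. Section V reuses the merging method of [1], and Lemma 2 follows the usual approach of building a tour and cutting it.

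Closer to our question, Das *et al.* [12] gave constant-factor algorithms for min-max tree cover with a hard bound on the number of vertices per tree. This corresponds to equal service times and $r=0$, with no loss on service. Theorem 4 shows that a loss is unavoidable for unequal service times.

Our packing problem is a version of capacitated $K$-center [13] with unsplittable demands. The standard approach is to split the demands and then apply Fact 2, which loses a factor of 2 in the load. Lemmas 8–10 show that in the plane, with a uniform capacity and centers that may coincide, the threshold for a constant blow-up of the radius is $6/5$.

For unsplittable facility location, Bateni and Hajiaghayi [14] obtained a logarithmic cost ratio with capacity violation $1+\epsilon$. Behsaz *et al.* [15] obtained constant cost ratios with violations $3/2$ and $4/3$. Like us, they treat large demands combinatorially and small demands fractionally. Their objective is a sum of costs, so additional facilities can be paid for and single clients may travel far. Neither is allowed here. Size rounding and the linear program over patterns are classical tools of bin packing [16].

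## VIII. Conclusion

We determined how well service time can be balanced in the planar min-max cycle cover problem with equal disk neighborhoods, when a constant factor is allowed on the traveling time and the radius. The threshold is 1 for a single depot. Unless P = NP, it is exactly $6/5$ for the rootless and multi-rooted variants. It remains open whether the constant $c(\epsilon)$ can be made small enough for practical use, and whether the threshold is the same in general metric spaces.
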